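# A SHORT PROOF THAT BLAIR'S TWO RULES YIELD ALL VALID INEQUALITIES FOR 0-1 PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blair showed that linear deduction and one further rule generate every linear inequality satisfied by the zero-one solutions of a finite linear system. We prove this by a single induction on the number of vertices of the linear relaxation that violate the inequality.

Fix a finite system with real coefficients,

$$\text{(S)}\qquad a_{j1}x_1+\cdots+a_{jn}x_n\ge A_j,\qquad 1\le j\le m.$$

We call

$$\text{(I)}\qquad t_1x_1+\cdots+t_nx_n\ge R$$

*valid* if it holds at all solutions of (S) in $\{0,1\}^n$. We do not assume that such solutions exist. Blair [4] considered two ways of producing valid inequalities.

*Linear deduction.* (I) is obtained from (S), and likewise from any other finite system, when there are multipliers $\theta_j,\gamma_i\ge0$ with

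$$\text{(D)}\qquad \sum_j a_{ji}\theta_j-\gamma_i\le t_i\quad(1\le i\le n),\qquad\quad \sum_j A_j\theta_j-\sum_i\gamma_i\ge R.$$

*Nameless rule.* For any index $M$, the premises

$$(\mathrm P_1)\qquad sx_M+\sum_{i\ne M}t_ix_i\ge P,$$

$$(\mathrm P_2)\qquad rx_M+\sum_{i\ne M}t_ix_i\ge T$$

give the conclusion

$$\text{(C)}\qquad (r+P-T)x_M+\sum_{i\ne M}t_ix_i\ge P.$$

This preserves validity, since (C) reduces to $(\mathrm P_1)$ at $x_M=0$ and to $(\mathrm P_2)$ at $x_M=1$.

Let $Q$ be the set of *real* solutions of (S) in $[0,1]^n$. As a bounded polyhedron, possibly empty, $Q$ is the convex hull of its finitely many vertices. We use linear programming duality in the following form (see [8, Chaps. 7–8] for both facts).

(LP) *An inequality violated by no vertex of $Q$ can be linearly deduced from* (S).

Indeed, (D) asks for a solution of value at least $R$ to the dual of $\min\{\sum t_ix_i : x\in Q\}$. This dual is feasible: take $\theta_j=0$ and $\gamma_i=|t_i|$. By the duality theorem it is unbounded if $Q$ is empty, and otherwise it attains the primal minimum, which is at least $R$.

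**THEOREM** (Blair). *Each valid inequality* (I) *is deducible from* (S). *That is,* (I) *ends a finite list that starts with the rows of* (S), *and in which each further entry comes from earlier entries by linear deduction or by the nameless rule.*

*Proof.* We use induction on the number of vertices of $Q$ that violate the valid inequality (I). If there are none, (LP) applies.

Otherwise let $v$ be such a vertex. Since (I) is valid, $v$ is not a zero-one point, so $0<v_M<1$ for some $M$. We can therefore choose $K>0$ so large that $v$ satisfies both

$$(\mathrm I_1)\qquad \sum t_ix_i+Kx_M\ge R,$$

$$(\mathrm I_2)\qquad \sum t_ix_i+K(1-x_M)\ge R.$$

Every point of $[0,1]^n$ that satisfies (I) also satisfies $(\mathrm I_1)$ and $(\mathrm I_2)$. Hence both are valid, and each is violated by fewer vertices of $Q$ than (I) is. By induction both are deducible. Applied to them, the nameless rule gives (I): here $s=t_M+K$, $r=t_M-K$, $P=R$ and $T=R-K$, so $r+P-T=t_M$. Q.E.D.

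*Remark 1.* The proof in [4] does not use duality. The inductive step above also works without it, and without any polyhedral theory, if we count something else.

Write inequalities in the form $h\ge0$ with $h$ affine, and let (I) be $f\ge0$. For each $v\in\{0,1\}^n$ fix a nonnegative multiple $g_v\ge0$ of a row of (S) such that $g_v(v)\le f(v)$. The zero multiple will do if $v$ satisfies (S), and a large multiple of a violated row will do otherwise. We show that $h\ge0$ is deducible whenever $h(v)\ge g_v(v)$ for all $v\in\{0,1\}^n$. This includes $h=f$.

Call a variable *mixed* for $h$ if its coefficient is positive in one of the functions $h-g_v$ and negative in another, and induct on the number of mixed variables. Suppose $x_M$ is mixed. For large $K$, the functions $h+Kx_M$ and $h+K(1-x_M)$ satisfy the same hypothesis as $h$ and have one mixed variable fewer. The nameless rule then gives $h\ge0$ as before.

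If no variable is mixed, put $w_i=1$ when $x_i$ has a negative coefficient in some $h-g_v$, and $w_i=0$ otherwise. With $c_i$ the coefficient of $x_i$ in $h-g_w$, we have

$$h=g_w+\sum_{w_i=0}|c_i|\,x_i+\sum_{w_i=1}|c_i|\,(1-x_i)+\bigl(h(w)-g_w(w)\bigr).$$

The last term is nonnegative, so this is a linear deduction of $h\ge0$ from one row of (S), with $\gamma_i=|c_i|w_i$.

*Remark 2.* Blair [4] inducts on $n$. He needs two further inductions, on the lengths of deductions, to carry deductions from the subproblems $x_1=0$ and $x_1=1$ back to (S).

The simplest earlier proof known to me is that of Nemhauser and Wolsey [6, Chap. II.1]; see [7] for mixed 0-1 problems. Writing the premises of the rule as $(\mathrm I_1)$ and $(\mathrm I_2)$ follows them. Their proof has two stages. They first find a constant $K$ such that all the inequalities

$$\sum t_ix_i+K\sum_{i\in N_0}x_i+K\sum_{i\in N_1}(1-x_i)\ge R,$$

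one for each partition $(N_0,N_1)$ of $\{1,\dots,n\}$, hold on $Q$ and so can be linearly deduced. They then descend through the corresponding families for partitions of $\{1,\dots,k\}$, $k=n-1,\dots,0$. Counting violating vertices removes the first stage, and with it the families of inequalities and the common constant. Our $K$ has to work at just one point.

Also close is the proof by Aprile, Conforti and Di Summa [1, Thm. 2.1] of Balas's sequential convexification theorem [2]. They observe that convexifying with respect to $x_M$ deletes exactly the vertices with $0<x_M<1$. That argument concerns convex hulls, and to reach Blair's theorem from it one must still turn each convexification into deductions.

Adding a large multiple of a bound to accommodate violating vertices is a standard device; see, for example, [3, Cor. 3.4]. Splitting on variables of mixed sign, as in Remark 1, is modeled on the unate recursion of logic minimization [5]. The contribution of this note is the choice of induction, under which (S) and $Q$ never change and the theorem is its own induction hypothesis.
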